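# Update Diversity Determines the Power of Adaptive Aggregation: Tight Round Complexity for Federated Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can choose its aggregation weights after inspecting the clients' updates. Zeng et al. (2025) argued that this helps under heterogeneity, and proposed local update diversity (LUD) as the quantity to monitor. We determine how much it helps for convex quadratic clients with exact gradients, full participation and any fixed number of local steps. Let there be $N$ clients in dimension $d$, and let the squared LUD, measured in the energy norm of the problem, be at least $\Delta$ in every direction. A parameter-free aggregation rule reaches the fixed point of FedAvg to relative accuracy $\varepsilon$ in
$$O\Big(\min\Big\{d,\ \frac d\Delta+\sqrt{\frac{\min(N,d)}{\Delta}}\,\log\frac1\varepsilon\Big\}\Big)$$
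rounds, whatever the condition number. For $\varepsilon\le 10^{-4}d^{-5}$ and $\Delta$ up to a constant fraction of $\min(N,d)$, no randomized server does better by more than a constant factor. In the same range, a server that sets its weights before seeing the updates needs $d/2-1$ rounds. Large Euclidean LUD, in contrast, guarantees no speed-up. With one local step, the $d/\Delta$ scaling extends to strongly convex self-concordant objectives with Lipschitz client Hessians.

## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with the clients. In FedAvg (McMahan et al., 2017), each client takes a few gradient steps from a broadcast model and the server averages the results. Many successors keep these clients and change only the server.

However, it is unclear what the server gains from seeing the updates one by one. Standard analyses fix the weights and treat heterogeneity as an error term. Zeng et al. (2025) take another view. Their method, FedAWARE, stores a memory for each client and follows the shortest convex combination of the memories. They report that it converges faster, and that good training runs have high *local update diversity*: the individual updates are much longer than their average. Their bounds involve the norms of aggregates produced during the run, so they do not give a round complexity to compare with fixed weights. They also leave open whether high LUD causes good performance. This leads to the question: *how many rounds can adaptive aggregation save, and does diversity determine the saving?*

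We answer the question for quadratic clients with exact gradients and full participation. First, we measure LUD on differences of updates, and in the energy norm of the problem. We then give an aggregation rule, FedSPAN, for which *the error decays exponentially in the cumulative squared LUD once that sum exceeds $4d$* (Theorem 4.2). This needs no assumption on heterogeneity or conditioning.

Second, we prove matching lower bounds. Write $\bar N=\min(N,d)$, and suppose that the squared LUD is at least $\Delta$ in every direction. For $1\le\Delta\le c_0\bar N$, with $c_0$ an absolute constant, and $\varepsilon\le10^{-4}d^{-5}$, the optimal numbers of rounds are as follows (Theorems 4.3 and 4.4).

| Server | Optimal number of rounds |
|---|---|
| Weights set before the updates are seen, with any server optimizer | $\Theta(d)$ |
| Unrestricted use of the individual updates | $\Theta\big(\min\{d,\ d/\Delta+\sqrt{\bar N/\Delta}\,\log(1/\varepsilon)\}\big)$ |

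Thus *adaptive aggregation divides the dimension by the squared diversity*. When $\Delta$ is proportional to $d$ and $\varepsilon=10^{-4}d^{-5}$, the two rows are $\Theta(d)$ and $\Theta(\log d)$. To our knowledge, this is the first exponential separation in rounds between adaptive and fixed aggregation with the same clients and the same target. The results concern optimization, and we make no claim about generalization.

## 2 Preliminaries & Related Works

The objective is $f(x)=\sum_{i=1}^N\lambda_if_i(x)$ on $\mathbb R^d$, with $\lambda_i>0$ and $\sum_i\lambda_i=1$. Given a broadcast point $x$, the local updates and the pseudo-gradient are
$$\textbf{Client: } x_i^0=x,\quad x_i^{k+1}=x_i^k-\eta_l\nabla f_i(x_i^k),\quad g_i(x)=x-x_i^K;\qquad \textbf{Server: } G(x)=\sum_i\lambda_ig_i(x).$$

**Assumption 2.1 (Quadratic clients).** Each $f_i$ is a convex quadratic with Hessian $H_i$, and $\sum_i\lambda_iH_i\succ0$. All clients participate and use exact gradients. The values $K\ge1$ and $\eta_l>0$ are fixed, with $\eta_l\|H_i\|\le1$.

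Under this assumption,
$$g_i(x)=A_ix-c_i,\qquad A_i=I-(I-\eta_lH_i)^K\succeq0,\qquad A:=\sum_i\lambda_iA_i\succ0. \tag{1}$$
The pseudo-gradient has a unique zero $x^\circ$, the *consensus point*, which is the fixed point of FedAvg. It minimizes $f$ if $K=1$ or if the clients share a minimizer. We write $\|u\|_A^2=u^\top Au$ and $\|v\|_*^2=v^\top A^{-1}v$, and measure error by
$$\mathcal E(x)=\tfrac12\|x-x^\circ\|_A^2=\tfrac12\|G(x)\|_*^2 .$$
For $K=1$ this equals $\eta_l(f(x)-\min f)$.

**Definition 2.2 (Servers).** In each round, a *server* broadcasts one point $x$ and receives $g_1(x),\dots,g_N(x)$. Its broadcasts and its output are arbitrary, possibly randomized, functions of what it has received. A *pre-weighted server* instead chooses $x$ and weights $w\in\mathbb R^N$, and receives only $\sum_iw_ig_i(x)$.

FedAvg, FedAvgM (Hsu et al., 2019), and FedAdam and FedYogi (Reddi et al., 2021) are pre-weighted. FedAWARE is not.

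**Heterogeneous federated optimization.** Most guarantees improve as the clients become more alike (Arjevani and Shamir, 2015; Karimireddy et al., 2020; Patel et al., 2024, 2026). Ours improve as their updates become less alike. Federated Newton methods such as FedNL (Safaryan et al., 2022) have clients send Hessian information. Our clients are unchanged.

**Adaptive weighting and diversity.** Weights have been adapted for fairness (Li et al., 2020) and to cancel client bias (Kuruzov et al., 2026). Yin et al. (2018) introduced gradient diversity to bound the useful batch size. FedExP (Jhunjhunwala et al., 2023) uses it to set a scalar server step size. In our bounds, diversity instead divides the dimension, and the condition number is absent.

**Secant methods and query lower bounds.** Keeping one secant model per summand is the partitioned quasi-Newton idea of Griewank and Toint (1982). Trace potentials are standard for greedy and random quasi-Newton methods (Rodomanov and Nesterov, 2021; Lin et al., 2021), and Liu et al. (2024) treat finite sums. The rates in these three works scale with $d$. Our new step relates the growth of the trace to diversity. For linear systems, Braverman et al. (2020) prove a $\tilde\Omega(d)$ matrix–vector lower bound, and we build on their Wishart conditioning. Dereziński et al. (2026) prove a randomized $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for condition number $\kappa$ in large dimension. We need that bound in dimension proportional to the number of queries, and prove it in Lemma A.5.

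## 3 Proposed Algorithm: FedSPAN

Algorithm 1 gives **Fed**erated **S**ecant **P**er-client **A**ggregatio**N**. It has no parameters. The symbol $\dagger$ denotes the pseudoinverse.

> **Algorithm 1: FedSPAN.** Input $x^0$. For $t=0,1,2,\dots$:
>
> 1. Broadcast $x^t$ and store $g_i^t=g_i(x^t)$ for all $i$.
> 2. Let $V$ have columns $x^\tau-x^0$ and $Y_i$ have columns $g_i^\tau-g_i^0$, for $\tau\le t$. Set $\mathcal V_t=\operatorname{range}V$, $\hat A_i^t=Y_i(V^\top Y_i)^\dagger Y_i^\top$ and $\hat A^t=\sum_i\lambda_i\hat A_i^t$.
> 3. Let $\bar x^t$ be the point of $x^0+\mathcal V_t$ at which $r^t:=G(\bar x^t)$ is orthogonal to $\mathcal V_t$. Stop if $r^t=0$.
> 4. Let $s^t$ be the orthogonal projection of $r^t$ onto $\ker\hat A^t$. If this is zero, set $s^t=(\hat A^t)^\dagger r^t$.
> 5. Set $x^{t+1}=\bar x^t-s^t$.

Step 3 needs no communication, because $G$ is affine and known at $x^0,\dots,x^t$. The point $\bar x^t$ minimizes $\mathcal E$ over $x^0+\mathcal V_t$. It is the output after $t+1$ rounds.

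**Norm minimization over memory weights.** Give each client a memory $m_i=\sum_{\tau\le t}\alpha_{i\tau}g_i^\tau$, with signed weights satisfying $\sum_\tau\alpha_{i\tau}=1$. As these weights vary, $\sum_i\lambda_im_i$ ranges over $r^t+\operatorname{range}\hat A^t$. The projection in Step 4 is therefore the shortest aggregate. FedAWARE fixes the memory weights and optimizes the client weights. FedSPAN does the reverse, so its target stays $x^\circ$.

**When the shortest aggregate vanishes.** A pure minimum-norm rule would stop here. FedSPAN instead moves to a point where the secant models predict a zero pseudo-gradient. In both cases $s^t$ is a linear combination of stored updates.

## 4 Convergence Guarantees

We first bound the error by the diversity met during the run. We then find the optimal round complexity, and finally examine the notion of diversity itself. Proofs are in Appendix A.

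### 4.1 Convergence under LUD Dynamics

With exact gradients, the LUD of Zeng et al. (2025) is
$$\delta_D(x)=\Big(\sum_i\lambda_i\|g_i(x)\|^2\Big)^{1/2}\Big/\ \|G(x)\|. \tag{2}$$
We make three changes. We use differences of updates, we use the norm $\|\cdot\|_*$, and we replace the root mean square by the mean.

**Definition 4.1 (Energy LUD).** For $u\neq0$ and any $x$,
$$\delta(u)=\frac{\sum_i\lambda_i\|g_i(x+u)-g_i(x)\|_*}{\|G(x+u)-G(x)\|_*}=\frac{\sum_i\lambda_i\|A_iu\|_*}{\|u\|_A}.$$
The family $(A_i)$ is *$\Delta$-diverse*, where $\Delta\ge1$, if $\delta(u)^2\ge\Delta$ for all $u\ne0$.

We always have $1\le\delta(u)^2\le\bar N$ (Lemma A.1). Replacing each $A_i$ by $Q^\top A_iQ$, with $Q$ invertible, preserves $\Delta$-diversity. Diversity thus places no limit on the condition number.

**Theorem 4.2.** *Under Assumption 2.1, either FedSPAN stops at $x^\circ$ before iteration $T$, or*
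$$\mathcal E(\bar x^T)\le\mathcal E(x^0)\,\exp\Big(-\frac{\sum_{t<T}\delta(s^t)^2-4d}{4\bar N}\Big).$$

**Why diversity helps.** Suppose the clients respond to a step with long vectors that largely cancel. If the server failed to predict these responses, it learns much about the $A_i$ in a single round. The total to be learned is $\operatorname{tr}(A^{-1}A)=d$. If it did predict them, its model already has substantial curvature along the step, and the step reduces the error.

### 4.2 The Optimal Round Complexity

When the diversity is large in every direction, the same algorithm accelerates.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $(A_i)$ be $\Delta$-diverse, and let $0<\varepsilon<1$. FedSPAN reaches $\mathcal E(\bar x^T)\le\varepsilon\,\mathcal E(x^0)$, or stops earlier at $x^\circ$, whenever*
$$T\ge\min\Big\{d,\ \frac{10d}{\Delta}+\sqrt{\frac{\bar N}{\Delta}}\,\log\frac1\varepsilon\Big\}.$$

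**Theorem 4.4.** *There are absolute constants $c_0,c>0$ such that the following holds. Fix any $K$ and $\eta_l$, and let $\lambda_i=1/N$, $1\le\Delta\le c_0\bar N$ and $0<\varepsilon\le10^{-4}d^{-5}$. Suppose that on every $\Delta$-diverse instance satisfying Assumption 2.1, a server uses $R$ rounds and outputs $\hat x$ with $\mathcal E(\hat x)\le\varepsilon\,\mathcal E(0)$ with probability at least $1/2$.*

*(a) Then $R\ge c\min\{d,\ d/\Delta+\sqrt{\bar N/\Delta}\,\log(1/\varepsilon)\}$.*

*(b) If the server is pre-weighted, then $R\ge d/2-1$. This holds even on instances whose clients share a minimizer. For $K=1$, it holds even if the server learns every loss $f_i(x)$ before choosing its weights.*

Part (a) matches Theorem 4.3. Part (b) is also tight up to a constant, since $d+1$ broadcasts determine $G$. In the worst case, server momentum, coordinate-wise step sizes and loss-based weights all fail to exploit diversity.

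### 4.3 Which Diversity Matters?

**Euclidean LUD is not enough.** The change of norm in Definition 4.1 cannot be dropped.

**Proposition 4.5.** *Let $K,\eta_l,\lambda,\varepsilon$ be as in Theorem 4.4, and let $\bar N\ge1/c_0$. There is a class of instances satisfying Assumption 2.1 on which every server needs $\Omega(d)$ rounds, although $\delta_D(x)^2=\Omega(\bar N)$ for all $x\ne x^\circ$. On this class, the first ratio in Definition 4.1, taken in the Euclidean norm, is also $\Omega(\sqrt{\bar N})$ for all $u\neq 0$.*

**Diversity does not require low rank.** It suffices that each client concentrates its curvature on a few directions of its own.

**Proposition 4.6.** *Let $d\ge2$, $\lambda_i=1/N$ and $A_i=Q^\top O_iD_iO_i^\top Q$. Here $Q$ is invertible, the $O_i$ are independent uniformly random orthogonal matrices, and the $D_i\succeq0$ are fixed with $\operatorname{tr}D_i=d$ and $\operatorname{tr}D_i^2\ge d^2/r$, where $1\le r\le d$. If $N\ge Cd\log d$ for an absolute constant $C$, then with probability at least $1-1/d$ we have $\delta(u)\ge\sqrt{d/r}/136$ for all $u\ne0$.*

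For example, eigenvalues proportional to $j^{-2}$ allow $r=3$. Every client then has full rank and $A$ can be arbitrarily ill-conditioned, yet FedSPAN needs only $O(\log(1/\varepsilon))$ rounds.

**Beyond quadratics.** FedSPAN can also solve Newton systems from gradient messages alone.

**Corollary 4.7.** *Let $K=1$, with exact gradients and full participation. Let each $f_i$ be convex with an $L_2$-Lipschitz Hessian, and let $f$ be $\mu$-strongly convex and standard self-concordant. Suppose that $(\nabla^2f_i(x))_i$ is $\Delta$-diverse whenever $f(x)\le f(x^0)$. For $0<\varepsilon\le1/2$, a server that knows $L_2,\mu,\Delta$ finds $x$ with $f(x)-\min f\le\varepsilon$ in*
$$O\Big(\frac d\Delta\Big(f(x^0)-\min f+\log\frac1\varepsilon\Big)\Big)$$
*rounds. The values $L_2$ and $\mu$ affect only the length of its probing steps.*

**Limitations.** FedSPAN stores every update, and we analyze it in exact arithmetic. We do not treat gradient noise or partial participation, and we report no experiments. For $K>1$ the target $x^\circ$ carries the usual bias of FedAvg. The energy LUD involves $A^{-1}$, so the server cannot read it off directly, although Algorithm 1 never needs it. The lower bounds are proved for inverse-polynomial or higher accuracy.

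## 5 Conclusion

For quadratic clients with exact gradients and full participation, we determined up to constants how many rounds adaptive aggregation needs at high accuracy. A server that uses the individual updates divides the dimension term by the squared energy LUD, while a pre-weighted server gains nothing from diversity in the worst case. Whether a comparable saving survives gradient noise and bounded server memory remains open.

## Appendix A: Convergence Guarantees

### A.1 Useful Lemmas

The upper bounds use only that $g_i(x)=A_ix-c_i$ with $A_i\succeq0$ and $A\succ0$. Since $Y_i=A_iV$, we have $\hat A_i^t=A_i^{1/2}\Pi A_i^{1/2}$, where $\Pi$ projects orthogonally onto $A_i^{1/2}\mathcal V_t$. Hence
$$0\preceq\hat A_i^t\preceq\hat A_i^{t+1}\preceq A_i,\qquad \hat A_i^tu=A_iu\quad\text{for }u\in\mathcal V_t. \tag{3}$$
In particular, $\phi_t:=\operatorname{tr}(A^{-1}\hat A^t)$ is nondecreasing and lies in $[0,d]$.

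**Lemma A.1.** *Let $0\preceq P_i\preceq A_i$ and $P=\sum_i\lambda_iP_i$. For every $u$,*
$$\Big(\sum_i\lambda_i\|P_iu\|_*\Big)^2\le\min\{N,\operatorname{tr}(A^{-1}P)\}\cdot u^\top Pu .$$

*Proof.* Let $p_i=\|A^{-1/2}P_iA^{-1/2}\|$. Then $\|P_iu\|_*^2\le p_i\,u^\top P_iu$. By Cauchy–Schwarz, the left side is at most $(\sum_i\lambda_ip_i)\,u^\top Pu$. Now $\lambda_ip_i\le1$ because $\lambda_iP_i\preceq A$, and also $p_i\le\operatorname{tr}(A^{-1}P_i)$. ∎

Taking $P_i=A_i$ gives $\delta^2\le\bar N$. The triangle inequality gives $\delta\ge1$.

**Lemma A.2 (Learn or descend).** *Let $t<t'$ and $0\ne u\in\mathcal V_{t'}$. If $\phi_{t'}-\phi_t<\delta(u)^2/4$, then*
$$u^\top\hat A^tu\ge\frac{\delta(u)^2}{4\bar N}\,u^\top Au.$$

*Proof.* By (3), $A_iu=\hat A_i^tu+(\hat A_i^{t'}-\hat A_i^t)u$. Applying Lemma A.1 to both terms gives
$$\delta(u)\|u\|_A\le\sqrt{\bar N\,u^\top\hat A^tu}+\sqrt{\phi_{t'}-\phi_t}\,\|u\|_A .$$
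The last term is less than half of the left side. ∎

**Lemma A.3 (Diverse decompositions).** *There is an absolute constant $c_1\in(0,1]$ with the following property. For integers $1\le m\le p$, there are matrices $C_1,\dots,C_{4m}\succeq0$ on $\mathbb R^p$ with $\sum_jC_j=I$ and $\sum_j\|C_ju\|\ge c_1\sqrt m\,\|u\|$ for all $u$.*

*Proof.* Kashin's theorem (1977) gives an absolute $c_1>0$ such that every $\mathbb R^n$ has two orthonormal bases whose union $w_1,\dots,w_{2n}$ satisfies $\sum_j|\langle w_j,u\rangle|\ge2c_1\sqrt n\,\|u\|$ for all $u$. Split the $p$ coordinates into blocks with sizes in $[m,2m)$. Let $C_j$ be block diagonal. On a block of size $n$, it equals $\frac12w_jw_j^\top$ if $j\le2n$, and zero otherwise. Writing $u_b$ for the blocks of $u$, Minkowski's inequality gives
$$\sum_j\|C_ju\|\ge\Big(\sum_b\Big(\sum_j\|C_ju_b\|\Big)^2\Big)^{1/2}\ge c_1\sqrt m\,\|u\|.\qquad∎$$

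**Lemma A.4 (Two-sided queries).** *Let $\bar Z$ be a $d\times(d+1)$ standard Gaussian matrix. A randomized algorithm adaptively requests right products $\bar Zv$ and left products $\bar Z^\top u$. Let $\mathcal V$ and $\mathcal U$ be the spans of its right and left query vectors. Suppose that it always ends with $\dim\mathcal U\le d-1$ and $\bar Z\mathcal V\subseteq\mathcal U$, and outputs a unit vector $v\in\mathcal V$. Then $\Pr(\|\bar Zv\|\le\theta)\le2d^2\theta$ for $0<\theta\le1$.*

*Proof.* Condition on the algorithm's randomness and the transcript. The queries are adaptive linear measurements of a Gaussian matrix. So the unobserved block $P_{\mathcal U^\perp}\bar ZP_{\mathcal V^\perp}$, where $P$ denotes orthogonal projection, is still standard Gaussian.

Pick a unit vector $u\perp\mathcal U$ as a function of the transcript. The row $\rho=\bar Z^\top u$ is orthogonal to $\mathcal V$, because $\bar Z\mathcal V\subseteq\mathcal U$. Thus $\rho\sim\mathcal N(0,P_{\mathcal V^\perp})$, and it is conditionally independent of $P_{u^\perp}\bar Z$.

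The kernel of $P_{u^\perp}\bar Z$ has dimension at least two. Choose a unit vector $z\perp v$ in it, without using $\rho$. Then $\|\bar Zz\|=|\langle\rho,z\rangle|$, and $\langle\rho,z\rangle$ is conditionally a centered Gaussian of variance at most one. So $\|\bar Zz\|\le\theta$ with conditional probability at least $\theta/2$.

If also $\|\bar Zv\|\le\theta$, then $\bar Z$ has norm at most $\sqrt2\,\theta$ on a plane, and its $d$-th singular value satisfies $\sigma_d\le\sqrt2\,\theta$. Therefore
$$\tfrac\theta2\Pr(\|\bar Zv\|\le\theta)\le\Pr(\sigma_d\le\sqrt2\,\theta).$$
If $\sigma_d\le\sqrt2\,\theta$, some row of $\bar Z$ is within $\sqrt{2d}\,\theta$ of the span of the other rows. Each such squared distance has law $\chi_2^2$, and $\Pr(\chi^2_2\le a)\le a/2$. A union bound gives $\Pr(\sigma_d\le\sqrt2\,\theta)\le d^2\theta^2$. ∎

**Lemma A.5 (Linear systems in small dimension).** *There are absolute constants $p_0,\kappa_0,c_2>0$ such that the following holds. Let $p\ge p_0$, $\kappa_0\le\kappa\le p^2$ and $\varepsilon\le10^{-4}p^{-5}$, and fix a unit vector $b\in\mathbb R^p$. Suppose that for every symmetric $M$ with $I\preceq M\preceq\kappa I$, a randomized algorithm uses $R$ products with $M$ and, with probability at least $1/2$, returns $x$ with $\|x-M^{-1}b\|_M^2\le\varepsilon\,b^\top M^{-1}b$. Then $R\ge c_2\min\{p,\sqrt\kappa\log(1/\varepsilon)\}$.*

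*Proof.* We first record that for $\xi\sim\mathcal N(0,I_n)$, $n\ge5$ and any vector $a$,
$$\mathbb E\|a+\xi\|^{-2}\le(\|a\|^2+n-4)^{-1}. \tag{4}$$
Indeed, $\|a+\xi\|^2\sim\chi^2_{n+2J}$ with $J$ Poisson of mean $\|a\|^2/2$. The left side of (4) is thus $e:=\mathbb E(n-2+2J)^{-1}$. The Poisson shift identity gives $\|a\|^2e=\mathbb E\frac{2J}{n-4+2J}\le1-(n-4)e$, which is (4).

*The instance.* Let $W=X^\top X$, with $X$ a $(p+q)\times p$ standard Gaussian matrix and $1\le q\le p$. Rudelson and Vershynin (2009) show that
$$\Pr\big(\sigma_{\min}(X)\le\theta(\sqrt{p+q}-\sqrt{p-1})\big)\le(C\theta)^{q+1}+e^{-c'(p+q)}$$
for absolute $C,c'>0$. Also $\|X\|=O(\sqrt p)$ with high probability. So for $p\ge p_0$ there are absolute $c_3>0$ and $\kappa_0\ge1$ such that, with probability at least $0.9$,
$$(c_3q^2/p)\,I\preceq W\preceq c_3\kappa_0p\,I .$$
Take $q=\lceil p\sqrt{\kappa_0/\kappa}\,\rceil\le p$ and $M=pW/(c_3q^2)$. On this event $I\preceq M\preceq\kappa I$. Since $\kappa\le p^2$, we have $q+5\le7p\sqrt{\kappa_0/\kappa}$.

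*The residual.* Count the output as one more query. We may assume that the $R+1$ queries are orthonormal. We may also assume $R+1\le p/2-5$, since otherwise we are done. Let $\mathcal V_t$ be the span of the first $t$ queries. Let $x_t$ minimize $\|x-W^{-1}b\|_W$ over $\mathcal V_t$, and put $r_t=b-Wx_t\in\mathcal V_t^\perp$.

Let $W_t$ be the Schur complement of $W$ on $\mathcal V_t^\perp$. Given the past, $W_t$ is Wishart of dimension $p-t$ with $p+q-t$ degrees of freedom (Braverman et al., 2020). To see this inductively, note that the next query $v$ reveals exactly $W_tv$. By the Bartlett decomposition, $W_tv=\chi v+\sqrt\chi\,\xi$, where $\chi\sim\chi^2_{p+q-t}$ and $\xi$ is standard Gaussian on $\mathcal V_{t+1}^\perp$. Moreover $\chi$, $\xi$ and the next Wishart complement are independent.

Put $\beta=\langle r_t,v\rangle$ and $a=r_t-\beta v$. One step of Gaussian elimination gives
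$$r_{t+1}=r_t-\beta W_tv/\chi=a-\beta\xi/\sqrt\chi .$$
By (4), the mean of $\|r_{t+1}\|^{-2}$ over $\xi$ is at most $(\|a\|^2+(p-t-5)\beta^2/\chi)^{-1}$. This is concave in $\chi$, so Jensen's inequality gives
$$\mathbb E\big[\|r_{t+1}\|^{-2}\,\big|\,\text{past}\big]\le\frac{p+q-t}{p-t-5}\,\|r_t\|^{-2}\le e^{14\sqrt{\kappa_0/\kappa}}\,\|r_t\|^{-2}.$$
By Markov's inequality, $\|r_{R+1}\|^2\ge0.1\,e^{-14(R+1)\sqrt{\kappa_0/\kappa}}$ with probability at least $0.9$.

*Conclusion.* The output lies in $\mathcal V_{R+1}$. When $I\preceq M\preceq\kappa I$, its relative error is therefore at least $\|r_{R+1}\|^2/\kappa$. With probability at least $0.45$, $M$ satisfies these bounds and the algorithm succeeds. This event intersects the previous one, so
$$10\kappa\varepsilon\ge e^{-14(R+1)\sqrt{\kappa_0/\kappa}}.$$
As $10\kappa\le\varepsilon^{-1/2}$, we get $R+1\ge\sqrt{\kappa/\kappa_0}\,\log(1/\varepsilon)/28$. For large $p_0$ the right side is at least $2$, and the claim follows. ∎

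### A.2 Proof of Theorem 4.2

Write $\mathcal E_t=\mathcal E(\bar x^t)$, which is nonincreasing, and define
$$\Gamma_t=\sup_z\big(2\langle r^t,z\rangle-z^\top\hat A^tz\big).$$
Since $\hat A^t\preceq A$, we have $\Gamma_t\ge\|r^t\|_*^2=2\mathcal E_t$.

The value $\Gamma_t$ is finite exactly when the projection in Step 4 is zero. In that case $r^t=\hat A^ts^t$ and $\Gamma_t=\langle r^t,s^t\rangle=s^{t\top}\hat A^ts^t$. Because $s^t\in\mathcal V_{t+1}$, exact line search from $\bar x^t$ along $s^t$ then gives
$$\mathcal E_{t+1}\le\mathcal E_t-\frac{\Gamma_t^2}{2s^{t\top}As^t}=\mathcal E_t-\frac{\Gamma_t}{2}\cdot\frac{s^{t\top}\hat A^ts^t}{s^{t\top}As^t}. \tag{5}$$

Let $\delta_t=\delta(s^t)$. The iterations with $\phi_{t+1}-\phi_t\ge\delta_t^2/4$ contribute at most $4d$ to $\sum_t\delta_t^2$.

In every other iteration, Lemma A.2 applies with $u=s^t$. In particular $s^t\notin\ker\hat A^t$, so the projection in Step 4 was zero. Then (5) yields $\mathcal E_{t+1}\le(1-\delta_t^2/(4\bar N))\,\mathcal E_t$. Multiplying these factors proves the theorem. ∎

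### A.3 Proof of Theorem 4.3

If $r^t\neq0$, then $\langle r^t,s^t\rangle>0$ while $r^t\perp\mathcal V_t$. So $\dim\mathcal V_{t+1}=\dim\mathcal V_t+1$, and the algorithm stops at $x^\circ$ by iteration $d$. For the other bound, assume that $r^0,\dots,r^T$ are nonzero.

**A monotone gap.** We track the gap to a quadratic lower model, as in Drusvyatskiy et al. (2018). Let
$$\hat{\mathcal E}_t(x)=\mathcal E(x^0)+\langle G(x^0),x-x^0\rangle+\tfrac12(x-x^0)^\top\hat A^t(x-x^0).$$
By (3), $\hat{\mathcal E}_t$ and $\mathcal E$ have the same value and gradient at $\bar x^t$. Hence $\Gamma_t=2(\mathcal E_t-\inf\hat{\mathcal E}_t)$. The models increase with $t$, so $\Gamma_t$ is nonincreasing.

**Calm iterations.** Put $k=4\bar N/\Delta\ge4$. Call $t<T$ *calm* if $\phi_{t+2}-\phi_t<\Delta/4$. For $t=T-1$ this refers to one further iteration, which is used only in the analysis. At most $8d/\Delta$ indices are not calm. For calm $t$, Lemma A.2 and (3) give
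$$u^\top\hat A^tu\le u^\top\hat A^{t+1}u\le u^\top Au\le k\,u^\top\hat A^tu\qquad\text{for all }u\in\mathcal V_{t+2}. \tag{6}$$
Taking $u=s^t$ shows that $\Gamma_t$ is finite. Then (5) gives $\Gamma_t\le2k\mathcal E_t\le2k\mathcal E_0$.

**Contraction.** Fix a calm $t$, and write $s=s^t$, $s'=s^{t+1}$, $\Gamma=\Gamma_t$ and $\Gamma'=\Gamma_{t+1}$. Then $0<\Gamma'\le\Gamma<\infty$. For $v\in\mathcal V_{t+1}$,
$$s'^\top Av=s'^\top\hat A^{t+1}v=\langle r^{t+1},v\rangle=0.$$
Since $r^t-r^{t+1}\in A\mathcal V_{t+1}$, it follows that $s'^\top\hat A^ts=\langle r^t,s'\rangle=\langle r^{t+1},s'\rangle=\Gamma'$.

Put $a=s^\top As$ and $e=s'^\top\hat A^ts'$. The Gram matrices of $(s,s')$ under $\hat A^t$ and $\hat A^{t+1}$ are therefore
$$P=\begin{pmatrix}\Gamma&\Gamma'\\ \Gamma'&e\end{pmatrix},\qquad P'=\begin{pmatrix}a&0\\0&\Gamma'\end{pmatrix}.$$
By (6), both $P'-P$ and $P-P'/k$ are positive semidefinite. Their determinants give
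$$\Gamma'-e\ge\frac{\Gamma'^2}{a-\Gamma},\qquad e-\frac{\Gamma'}k\ge\frac{k\,\Gamma'^2}{k\Gamma-a}.$$
The denominators are positive because $\Gamma'>0$. Add the two inequalities, divide by $\Gamma'$ and apply Cauchy–Schwarz:
$$\frac{k-1}{k}\ge\Gamma'\Big(\frac1{a-\Gamma}+\frac k{k\Gamma-a}\Big)\ge\Gamma'\,\frac{(1+\sqrt k)^2}{(k-1)\Gamma}.$$
Thus $\Gamma'\le(1-1/\sqrt k)^2\,\Gamma$.

**Putting together.** If $T>8d/\Delta$, there are at least $T-8d/\Delta>0$ calm indices. Starting from the first one,
$$\mathcal E_T\le\tfrac12\Gamma_T\le k\,\mathcal E_0\exp\Big(-\frac{2(T-8d/\Delta)}{\sqrt k}\Big).$$
Finally, $\sqrt k/2=\sqrt{\bar N/\Delta}$ and $\frac12\sqrt k\log k\le k/2\le2d/\Delta$. The stated value of $T$ therefore suffices. ∎

### A.4 Proof of Theorem 4.4

We specify the updates directly. Any maps $g_i(x)=A_ix-c_i$ with $0\preceq A_i\preceq I$ and $A\succ0$ come from an instance satisfying Assumption 2.1. Take $H_i=(I-(I-A_i)^{1/K})/\eta_l$ and $\nabla f_i(x)=H_ix-b_i$. Then $c_i=\eta_l\sum_{j<K}(I-\eta_lH_i)^jb_i$, which can be solved for $b_i$.

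Multiplying all updates by a known constant changes neither diversity nor relative error. So a known bound on the $\|A_i\|$ is enough. We take $c_0$ small, which forces $N$ and $d$ to be large.

**First family: the term $d/\Delta$ and part (b).** Let $m=\lceil\Delta/c_1^2\rceil$, so that $4m\le\bar N$. Take $C_1,\dots,C_{4m}$ on $\mathbb R^d$ from Lemma A.3, and put $C_i=0$ for $i>4m$. Let $\bar Z=[Z,-y]$ be a $d\times(d+1)$ standard Gaussian matrix, and set
$$g_i(x)=\gamma N\,Z^\top C_i(Zx-y).$$
Choose the constant $\gamma>0$ so that $\gamma N\|Z\|^2\le1$ with probability at least $0.99$. On that event the instance is valid. The clients share the minimizer $Z^{-1}y$, and
$$\mathcal E(x)=\tfrac\gamma2\|Zx-y\|^2,\qquad \delta(u)=\frac{\sum_i\|C_iZu\|}{\|Zu\|}\ge\sqrt\Delta .$$
The server therefore succeeds with probability at least $0.495$ over the instance and its own randomness.

We simulate a round as follows. One right product gives $e=\bar Z(x,1)=Zx-y$.

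- For a general server, take left products with $C_1e,\dots,C_{4m}e$. These vectors sum to $e$.
- For a pre-weighted server, take left products with $\sum_iw_iC_ie$ and with $e$. For $K=1$, the losses $f_i(x)=\frac{\gamma N}{2\eta_l}e^\top C_ie$ are known as soon as $e$ is.

At the end, take the right product with $v=(\hat x,1)/\|(\hat x,1)\|$, and a left product with the result. This ensures $\bar Z\mathcal V\subseteq\mathcal U$. The number of left products is $\ell R+1$, where $\ell=4m$ or $\ell=2$.

Suppose $\ell R+1\le d-1$. With probability at least $0.9$ we have $\|y\|^2\le10d$, and then success implies $\|\bar Zv\|\le\sqrt{10d\varepsilon}$. By Lemma A.4, the success probability is at most $0.1+2d^2\sqrt{10d\varepsilon}<0.17$, a contradiction.

Hence $R>(d-2)/\ell$. This proves (b), and gives $R=\Omega(d/\Delta)$ for all servers.

**Second family: the logarithmic term.** Let $p=\lfloor d/2\rfloor$ and $m=\lfloor\bar N/16\rfloor$. Write $u=(u_1,u_2)\in\mathbb R^{d-p}\oplus\mathbb R^p$, and let $J:\mathbb R^p\to\mathbb R^{d-p}$ be a linear isometry. Take $C_1,\dots,C_{4m}$ on $\mathbb R^{d-p}$ from Lemma A.3.

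Give $8m$ clients the matrices $B_{j\pm}=\frac12L_\pm^\top C_jL_\pm$, where $L_\pm u=u_1\pm Ju_2$. Give the others $B_i=0$. Then $\sum_iB_i=I$, and the first blocks satisfy
$$\sum_i\|(B_iu)_1\|\ge\frac{c_1\sqrt m}{2}\big(\|L_+u\|+\|L_-u\|\big)\ge c_1\sqrt{m/2}\,\|u\|. \tag{7}$$

For an unknown $M$ with $I\preceq M\preceq\kappa I$ and a unit vector $b\in\mathbb R^p$, set
$$A_i=NB_i+\big(0\oplus(M-I)\big),\qquad c_i=(0,b). \tag{8}$$
Then $A=I\oplus M$. We have $\|A_iu\|_*\ge N\|(B_iu)_1\|$ and $\|u\|_A^2\le\kappa\|u\|^2$, so (7) gives $\delta(u)^2\ge c_1^2m/(2\kappa)$.

Take $\kappa=c_1^2m/(2\Delta)=\Theta(\bar N/\Delta)$. The instance is $\Delta$-diverse, and $\kappa_0\le\kappa\le p^2$ for small $c_0$.

One product with $M$ simulates a round. Also $\mathcal E(\hat x)\ge\frac12\|\hat x_2-M^{-1}b\|_M^2$ and $\mathcal E(0)=\frac12b^\top M^{-1}b$. Lemma A.5 gives
$$R=\Omega\Big(\min\Big\{d,\ \sqrt{\bar N/\Delta}\,\log(1/\varepsilon)\Big\}\Big).$$
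The larger of the bounds from the two families proves (a). ∎

### A.5 Proof of Proposition 4.5

Start from (8) with $\kappa=p^2$, for which Lemma A.5 gives $R=\Omega(d)$. We make two changes, both known to the server.

First, split each of the $8m$ clients $(j,\pm)$ into two clients, each with matrix $B_{j\pm}/2$. This is possible because $16m\le N$. Add offsets $+o$ and $-o$ to the first blocks of their updates.

Second, replace each $g_i(x)$ by $Sg_i(Sx)$, where $S=I\oplus\kappa^{-1}I$. This is a change of variables.

A round still costs one product with $M$, so the lower bound persists. Since $\|S(I\oplus M)\|\le1$, the new pseudo-gradient satisfies
$$\|G(x)\|\le\|Sx\|+1,\qquad\|G(x+u)-G(x)\|\le\|Su\|.$$
By (7), the mean Euclidean norm of $g_i(x+u)-g_i(x)$ is at least $c_1\sqrt{m/2}\,\|Su\|$. This proves the claim about differences.

For the updates themselves, (7) and the inequality $\|v+o\|+\|v-o\|\ge\|v\|+\|o\|$ give
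$$\frac1N\sum_i\|g_i(x)\|\ge\frac{c_1}{2}\sqrt{m/2}\,\|Sx\|+\frac{8m}{N}\|o\|.$$
For large enough $\|o\|$, this is at least $\frac{c_1}2\sqrt{m/2}\,\|G(x)\|$. The root mean square in (2) is at least the mean, so $\delta_D(x)^2=\Omega(\bar N)$. ∎

### A.6 Proof of Proposition 4.6

By invariance we may take $Q=I$. Fix a unit vector $u$, and let $X_i=\|A_iu\|^2$. Then $X_i=v^\top D_i^2v$ with $v$ uniform on the sphere. Hence
$$\mathbb EX_i=\frac{\operatorname{tr}D_i^2}{d}\ge\frac dr,\qquad \mathbb EX_i^2=\frac{(\operatorname{tr}D_i^2)^2+2\operatorname{tr}D_i^4}{d(d+2)}\le3(\mathbb EX_i)^2 .$$
The Paley–Zygmund inequality gives $\Pr(X_i\ge d/(2r))\ge1/12$. By a Chernoff bound, with probability at least $1-e^{-N/96}$ this event holds for at least $N/24$ clients. In that case $\frac1N\sum_i\|A_iu\|\ge\sqrt{d/r}/34$.

This average is $d$-Lipschitz in $u$. A union bound over a $1/(68d)$-net of size at most $(204d)^d$ shows that it is at least $\sqrt{d/r}/68$ on the whole sphere.

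Also $\mathbb EA_i=I$ and $\|A_i\|\le d$. The matrix Chernoff bound (Tropp, 2012) gives $A\preceq2I$, except with probability $d(e/4)^{N/d}$. On both events $A\succ0$ and $\delta(u)\ge\sqrt{d/r}/136$ for all $u\ne0$. For large $C$, the total failure probability is at most $1/d$. ∎

### A.7 Proof of Corollary 4.7

At the current point $x$, one round gives every $\nabla f_i(x)$. Put $A_i=\nabla^2f_i(x)$, $A=\nabla^2f(x)$ and $g=\nabla f(x)$, and let $\ell=\|g\|_{A^{-1}}$ be the Newton decrement. We run $T=\lceil16d/\Delta\rceil$ iterations of FedSPAN from $0$ on an approximation of the maps $s\mapsto\nabla f_i(x)+A_is$.

**Finite differences give an exact run on nearby matrices.** Iteration $t$ needs the products of the client matrices with one new unit vector $v_t\perp\mathcal V_{t-1}$. Broadcast $x+hv_t$ and form
$$y_{it}=\frac{\nabla f_i(x+hv_t)-\nabla f_i(x)}{h}=A_iv_t+e_{it},\qquad\|e_{it}\|\le L_2h/2 .$$
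Let $\nu=\mu/20$, and choose $h>0$ with $3TL_2h/2\le\nu$. Pass to FedSPAN the vectors
$$\tilde y_{it}=\nu v_t+P_{\mathcal V_{t-1}^\perp}y_{it}+\sum_{j<t}\langle y_{ij},v_t\rangle v_j .$$
Put $e'_{ij}=P_{\mathcal V_j^\perp}e_{ij}$. Direct substitution shows that $\tilde y_{it}=\tilde A_iv_t$, where
$$\tilde A_i=A_i+\nu I+\sum_j\big(e'_{ij}v_j^\top+v_je_{ij}'^\top+\langle e_{ij},v_j\rangle v_jv_j^\top\big).$$
The terms with $j>t$ vanish on $\mathcal V_t$, and every partial sum has norm at most $\nu$. So the run is well defined. It coincides with an exact run on symmetric matrices satisfying $A_i\preceq\tilde A_i\preceq A_i+0.1\mu I$.

Consequently $A\preceq\tilde A\preceq1.1A$, and $\|(\tilde A_i-A_i)u\|_{A^{-1}}\le0.1\|u\|_A$. The energy LUD of $(\tilde A_i)$ is thus at least $(\sqrt\Delta-0.1)/1.1\ge\sqrt{\Delta/2}$. By Theorem 4.2, the output $s$ has relative error at most $1/e$.

Put $\sigma=\|s\|_{\tilde A}$. Step 3 of Algorithm 1 gives $\langle g,s\rangle=-\sigma^2$, so the error has decreased by $\sigma^2/2$. Hence
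$$\sigma^2\ge(1-1/e)\,\|g\|^2_{\tilde A^{-1}}\ge\ell^2/2,\qquad \|s\|_A\le\sigma .$$

**The damped step.** Let $\omega(z)=z-\log(1+z)$ and $\omega_*(z)=-z-\log(1-z)$. We use two facts about standard self-concordant functions (Nesterov, 2004, Section 4.1):

- $f(x+u)\le f(x)+\langle g,u\rangle+\omega_*(\|u\|_A)$ when $\|u\|_A<1$;
- $f(x)-\min f\le\omega_*(\ell)$ when $\ell<1$.

By the first fact, moving to $x+s/(1+\sigma)$ decreases $f$ by at least $\omega(\sigma)\ge\omega(\ell/\sqrt2)$.

If $\ell\ge1/2$, this decrease is at least a positive absolute constant. If $\ell<1/2$, it is at least $\ell^2/6$, while the second fact gives $f(x)-\min f\le\ell^2$. The gap then shrinks by a factor $5/6$.

Thus $O(f(x^0)-\min f+\log(1/\varepsilon))$ steps suffice. Each costs at most $T+1=O(d/\Delta)$ rounds. ∎
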